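\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\famp}{f_{\mathrm{amp}}}
\newcommand{\flin}{f_{\mathrm{lin}}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\title{Sliding Does Not Preserve Local Curvature:\\
An Exponential Lower Bound for Projection-Free Adaptive Acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}

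\begin{document}
\maketitle

\begin{abstract}
We consider smooth convex minimization over a compact convex set of diameter $D$ that is accessed through a linear minimization oracle (LMO).
Adaptive conditional gradient sliding (AdCGS) and its projection-based counterpart AC-FGM satisfy bounds of the same form, $O(\hat L_kD^2/k^2)$, but each measures the local curvature $\hat L_k$ on its own iterates.
We ask whether any projection-free method can inherit the constant seen by AC-FGM.
Let the objective be $L$-smooth, with curvature at most $\ell\le L$ along the AC-FGM iterates and within distance $cD$ of their convex hull, so that AC-FGM needs $O(\sqrt{\ell D^2/\epsilon})$ gradients.
We prove that every method, possibly randomized, that makes at most $\exp(c\sqrt{\ell D^2/\epsilon})$ LMO calls needs $\Omega(\min\{\sqrt{LD^2/\epsilon},\,\ell D^2/\epsilon\})$ gradients on some such instance.
It therefore loses either the local constant or acceleration.
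The result is tight in both oracles: polynomially many LMO calls attain this gradient count, and exponentially many recover that of AC-FGM.
We also determine the dependence on the width of the neighborhood.
\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{align}
  f^*:=\min_{x\in P}\ f(x), \label{prob}
\end{align}
where $f:\R^n\to\R$ is convex and $L$-smooth and $P\subset\R^n$ is compact and convex, with diameter at most $D$.
A first-order oracle (FOO) returns $f(x)$ and $\nabla f(x)$ at any $x\in\R^n$.
A linear minimization oracle (LMO) returns a minimizer over $P$ of any linear function.
The main lesson of gradient sliding is that giving up projections costs no gradients: the FOO complexity of projected methods can be kept at the price of polynomially many LMO calls.
We show that this lesson fails for guarantees that adapt to local curvature.

\paragraph{Related work:}
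The conditional gradient method (CG) of \citet{FW56} solves~\eqref{prob} to accuracy $\epsilon$ with $O(LD^2/\epsilon)$ calls to each oracle, and its LMO count is optimal~\citep{Jaggi13,Lan13}.
Conditional gradient sliding (CGS)~\citep{LanZhou16} keeps this LMO count and lowers the FOO count to $O(\sqrt{LD^2/\epsilon})$.
\citet{OS23} extended it to H\"older smoothness, and \citet{Zhao26} obtained simultaneously optimal counts in that setting.
Recent LMO lower bounds cover strongly convex sets~\citep{GL26} and randomized methods~\citep{Pokutta26}.
All of these complexities are polynomial in $1/\epsilon$.

Adaptive methods replace $L$ by estimates computed along the iterates~\citep{MM20}.
The auto-conditioned fast gradient method (AC-FGM) of \citet{LiLan25} does so with acceleration, using projections.
\citet{Takahashi26} replaced its projections by inner CG loops.
The resulting adaptive conditional gradient sliding method (AdCGS) satisfies an $O(\hat L_kD^2/k^2)$ bound of the same form as that of AC-FGM, where $\hat L_k$ is the largest estimate seen so far.
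Auto-conditioned CG variants are studied by \citet{GSH26}.

Under global smoothness, accelerated methods tolerate polynomially small errors~\citep{SLB11,DGN14}.
Their iterates are much less stable than their objective values.
\citet{AK21} built a one-dimensional smooth convex function on which two runs of Nesterov's method separate exponentially fast, until they are about one gradient step apart.
That work is the closest to ours in technique, and we borrow its idea of adding one gadget at a time along a running trajectory.
For unconstrained convex problems with only a quadratic upper bound at the solution, \citet{GTD22} showed that the optimal rate is the nonaccelerated one.

\paragraph{Limitations of Existing Results:}
The bounds for AC-FGM and AdCGS look alike, but their constants $\hat L_k$ are measured on different trajectories.
\citet{Takahashi26} points out that adaptive stepsizes typically call for tighter inner tolerances, and hence more LMO calls.
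How many calls are needed to keep the constant of the projected method does not appear to have been studied.
Instability alone does not settle this.
It concerns the iterates of one algorithm, and a different algorithm might exploit the low curvature without following those iterates.
We therefore ask:
\begin{quote}
  \emph{How many LMO calls does it take to be as fast as AC-FGM on the instances where AC-FGM sees small curvature?}
\end{quote}

\paragraph{Contributions:}
The answer is \textbf{exponentially many}.
Suppose that the curvature is at most $\ell$ along the AC-FGM iterates and within distance $r\le cD$ of their convex hull (Definition~\ref{def:class}), and write
\begin{align}
  \kappa_\ell:=\frac{\ell D^2}{\epsilon},\qquad
  \kappa_L:=\frac{LD^2}{\epsilon},\qquad
  H:=\min\left\{\sqrt{\kappa_L},\ \kappa_\ell+\frac{D^2}{r^2}\right\}. \label{def:H}
\end{align}
On these instances, AC-FGM needs $O(\sqrt{\kappa_\ell})$ gradients.
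\begin{itemize}
  \item \textbf{Lower bound:} With at most $\exp(c\sqrt{\kappa_\ell})$ LMO calls, every randomized method needs $\Omega(H)$ gradients (Theorem~\ref{thm:lower}). To our knowledge, this is the first exponential trade-off between the two oracles in smooth convex minimization.
  \item \textbf{Consequence for AdCGS:} For every ratio $L/\ell$, there are instances on which AC-FGM has $\hat L_k=\ell$ for all $k$, while AdCGS reaches $\hat L_k=\Omega(L)$ and is no faster than nonadaptive CGS, up to a constant factor (Corollary~\ref{cor:adcgs}).
  \item \textbf{Key technical mechanism:} A globally $\ell$-smooth function amplifies the contribution of one unseen vertex of $P$ to a constant fraction of the diameter. This steers AC-FGM around a barrier that is hard to cross but is smooth on a wide neighborhood of the detour.
  \item \textbf{Matching upper bounds:} $O(H)$ gradients suffice with $O(\kappa_L^{3/2})$ LMO calls (Theorem~\ref{thm:poly}), and $O(\sqrt{\kappa_\ell})$ gradients suffice with $\exp(O(\sqrt{\kappa_\ell}))(\kappa_L+D^2/r^2)$ LMO calls (Theorem~\ref{thm:exp}).
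\end{itemize}

\paragraph{Notation:}
Norms are Euclidean, $\Pi_P$ is the projection onto $P$, and $s_+:=\max\{s,0\}$.
We write $D_f(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$.
A function is $\Lambda$-smooth on a set if its gradient is $\Lambda$-Lipschitz there.
The FW gap of a function $\varphi$ at $x\in P$ is $\max_{v\in P}\langle\nabla\varphi(x),x-v\rangle$.
We set $0/0=0$ and $a/0=+\infty$ for $a>0$.
A parameter $\beta\in(0,1-\sqrt6/3]$ is fixed throughout.
Unless stated otherwise, the positive constants $c,C$ and those hidden in $O$, $\Omega$, $\Theta$ depend only on $\beta$.

\section{Local Curvature along the Projected Trajectory}
In this section, we recall the two methods and define the problem class and the oracle model.

\paragraph{Projection-based framework:}
Let $\beta_1=\tau_1=0$, and let $\beta_k=\beta$ and $\tau_k=k/2$ for $k\ge2$.
From $x_0=y_0\in P$, AC-FGM computes
\begin{align}
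  z_k=\Pi_P\bigl(y_{k-1}-\eta_k\nabla f(x_{k-1})\bigr),\quad
  y_k=(1-\beta_k)y_{k-1}+\beta_kz_k,\quad
  x_k=\frac{\tau_kx_{k-1}+z_k}{1+\tau_k}. \label{eq:scheme}
\end{align}
Given $\eta_1>0$, its estimates and stepsizes are
\begin{gather*}
  L_1=\frac{\|\nabla f(x_1)-\nabla f(x_0)\|}{\|x_1-x_0\|},\qquad
  L_k=\frac{\|\nabla f(x_k)-\nabla f(x_{k-1})\|^2}{2D_f(x_{k-1},x_k)}\quad(k\ge2),\\
  \eta_2=\min\bigl\{(1-\beta)\eta_1,\tfrac1{4L_1}\bigr\},\quad
  \eta_3=\min\bigl\{\eta_2,\tfrac1{4L_2}\bigr\},\quad
  \eta_k=\min\bigl\{\tfrac{k}{k-1}\eta_{k-1},\tfrac{k-1}{8L_{k-1}}\bigr\}\quad(k\ge4).
\end{gather*}
If $f$ is convex and $\Lambda$-smooth on $\R^n$, then $L_k\le\Lambda$ for all $k$.

\paragraph{Projection-free framework:}
AdCGS differs only in $z_k$.
It runs CG on $\langle\nabla f(x_{k-1}),z\rangle+\|z-y_{k-1}\|^2/(2\eta_k)$ until the FW gap is at most $\delta_k$.
We use two known results.
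First, on a convex $\Lambda$-smooth function, CG finds a point of FW gap at most $\delta$ with
\begin{align}
  O(1+\Lambda D^2/\delta)\quad\text{LMO calls} \label{eq:cg}
\end{align}
(\citealp[Theorem~2]{Jaggi13}; see \citealp[Theorem~2.2(c)]{LanZhou16} for the inner loop of AdCGS, where $\Lambda=1/\eta_k$).
Second, let $\hat L_k:=\max\{\frac1{4(1-\beta)\eta_1},L_1,\ldots,L_k\}$ and $\Scal_k:=\sum_{i=1}^k\eta_{i+1}(\delta_i+\delta_{i+1})$, with $\Scal_k=0$ for AC-FGM.
Then, for $k\ge1$,
\begin{align}
  \eta_{k+1}\ge\frac{k+1}{12\hat L_k}
  \quad\text{and}\quad
  f(x_k)-f^*\le\frac{24\hat L_k}{k(k+1)}\left(\frac{D^2}{\beta}+\Scal_k\right). \label{eq:rate}
\end{align}
See \citet[Theorem~1 and Corollary~1]{LiLan25} and \citet[Section~3]{Takahashi26}.
We have bounded their initial term by $\frac{D^2}{2\beta}+\frac54\eta_2L_1D^2\le D^2/\beta$.

\paragraph{Problem class:}
We consider the instances on which AC-FGM sees curvature at most $\ell$, and on which this observation is robust.

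\begin{definition}\label{def:class}
Let $0<\ell\le L$ and $D,r>0$.
The class $\F(\ell,L,D,r)$ consists of the instances $(f,P,x_0)$ of~\eqref{prob}, in any dimension, for which the AC-FGM iterates with $\eta_1=\frac1{4(1-\beta)\ell}$ satisfy:
\begin{itemize}
  \item[(A1)] $L_k\le\ell$ for all $k\ge1$;
  \item[(A2)] $f$ is $\ell$-smooth on $U_r:=\{x\in\R^n:\dist(x,\conv\{x_0,x_1,\ldots\})\le r\}$.
\end{itemize}
\end{definition}

Under (A1), we have $\hat L_k=\ell$, so AC-FGM reaches accuracy $\epsilon$ in $O(\sqrt{\kappa_\ell})$ iterations.
Its stepsizes are then
\begin{align}
  \eta_1=\frac1{4(1-\beta)\ell},\qquad \eta_2=\frac1{4\ell},\qquad \eta_k=\frac{k}{12\ell}\quad(k\ge3). \label{eq:steps}
\end{align}
Condition (A2) makes a lower bound stronger.
It excludes instances where the estimates merely overlook a large curvature near the iterates.
The set $U_r$ is convex, and it contains the ball of radius $r$ around an optimal solution, namely any cluster point of $\{x_k\}$.

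\paragraph{Oracle model:}
An \emph{$(N,T)$-method} knows $\ell,L,D,r,\epsilon,n$, and $x_0$.
It makes at most $N$ FOO calls and at most $T$ LMO calls, in any order, and outputs a point $\hat x$.
Its queries may be adaptive, randomized, and infeasible, and its computation is unrestricted.
It \emph{succeeds} if $\hat x\in P$ and $f(\hat x)-f^*\le\epsilon$.

\section{Lower Bound for Subexponential LMO Budgets}\label{sec:lower}
In this section, we construct the hard instances and state the lower bound.
Rescaling $x$ and $f$ commutes with AC-FGM and preserves $\kappa_\ell$, $\kappa_L$, and $D/r$.
In the construction we therefore take $\ell=1$ and $D=5$.

\paragraph{Parameters and constraint set:}
Define the constants
\begin{align*}
  m:=\lceil288/\beta\rceil,\qquad \sigma_1:=\frac1{50m^2},\qquad \sigma_2:=\frac{\beta\sigma_1}{200},\qquad \sigma_3:=\frac{\beta\sigma_2}{54}.
\end{align*}
An instance depends on integers $K$ (a time scale), $J$ (the number of amplification stages), and $Q$ (the length of the barrier).
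For $0\le j<J$, set
\begin{gather*}
  k_j:=K+jm,\qquad G_j:=\frac{2^{j-J}\sigma_1}{K},\qquad G_*:=\frac{\sigma_2}{9K^2},\qquad M:=\left\lfloor\frac1{6G_0}\right\rfloor,\\
  \gamma_a:=\frac4{\beta K^2},\qquad \gamma:=\frac1{600K^2},\qquad A:=\frac{2\sqrt Q}{\sigma_3}.
\end{gather*}
We assume throughout that, for a sufficiently large constant $K_0\ge\sigma_1/\sigma_2$,
\begin{align}
  K\ge K_0,\qquad 1\le J\le K/m,\qquad Q\ge2,\qquad 64\gamma A^2Q\le L. \label{eq:params}
\end{align}

For a large integer $d$, write points as $x=(a,t,s,v_0,v_1,\ldots,v_J,v_*)\in\R^3\times(\R^d)^{J+2}$.
The \emph{hidden data} are two orthonormal families $b_1,\ldots,b_M$ and $e_1,\ldots,e_Q$ in $\R^d$, an index $\iota\in\{1,\ldots,M\}$, and unit vectors $w_1,\ldots,w_J\in\R^d$.
Put
\begin{align*}
  w_0:=b_\iota,\qquad w_*:=\frac1{\sqrt Q}\sum_{i=1}^Qe_i,\qquad
  u_j:=\langle w_j,v_j\rangle\quad(0\le j\le J),\qquad u_*:=\langle w_*,v_*\rangle.
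\end{align*}
We regard $a,t,s,u_j,u_*$, and $v_*$ as functions of the point.
The starting point is $x_0=0$, and
\begin{align*}
  P:=\bigl\{x:\ |a|\le1,\ |t|\le1,\ (s,v_0)\in S,\ \|v_j\|\le2^{j-J}\ (1\le j\le J),\ \|v_*\|\le1\bigr\},
\end{align*}
where $S:=\conv\{0,(1,b_1),\ldots,(1,b_M)\}$.
The set $P$ has diameter less than $5$, and its points have norm less than $2.6$.
It depends on the hidden data only through $b_1,\ldots,b_M$.
As in \citet{Jaggi13} and \citet{Lan13}, the simplex reveals one vertex per LMO call.

For a finite convex function $\varphi$ and $\Lambda>0$, we use the restricted Moreau envelope
\begin{align*}
  E_\Lambda\varphi(x):=\min_{\|p\|\le4}\Bigl\{\varphi(p)+\frac\Lambda2\|x-p\|^2\Bigr\},
\end{align*}
which is convex and $\Lambda$-smooth on the whole space.
We call the minimizer the \emph{proximal point} of $x$.

\paragraph{The amplifier:}
For thresholds $\alpha_0,\ldots,\alpha_{J-1}$ to be chosen, define the \emph{stages}
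\begin{align*}
  \phi_j:=G_j\bigl(a-\alpha_j+(u_j-u_{j+1}-G_j)_+\bigr)_+\quad(0\le j<J),\qquad
  \phi_*:=G_*(u_J-u_*-\sigma_2)_+.
\end{align*}
Let $\phi:=\sum_{j<J}\phi_j+\phi_*$, $\flin:=-\gamma_aa-\gamma t-8s$, and $\famp:=\flin+E_{1/2}\phi$.
The function $\famp$ is $\frac12$-smooth, so AC-FGM runs on it with the stepsizes~\eqref{eq:steps}.

\begin{proposition}\label{prop:amp}
The thresholds $\alpha_j$ can be chosen, independently of the hidden data, so that all AC-FGM iterates $x_k$ for $(\famp,P,0)$ lie in the convex set
\begin{align*}
  \Ccal:=\bigl\{x\in P:\ v_*=u_*w_*,\quad u_*\ge0,\quad t-u_*/\sigma_3\le\tfrac1{16}\bigr\}.
\end{align*}
\end{proposition}
\begin{proof}[Sketch of Proof]
The first projection averages all $M$ nonzero vertices of $S$, which gives $u_0=1/M$.
The coordinate $a$ is a clock that switches stage $j$ on at iteration $k_j$.
If $u_j\ge6G_j$ at that moment, the stage pushes $u_{j+1}$ with force $G_j$.
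Momentum then carries $u_{j+1}$ to $12G_j=6G_{j+1}$ before the next stage is switched on.
Thus the signal doubles every $m$ iterations.
The last stage raises $u_*$ to $\sigma_3$ before the slow coordinate $t$ reaches $1/16$.
The full proof is in Appendix~\ref{app:amp}.
\end{proof}

\paragraph{The barrier:}
Let $h(\omega)$ equal $0$ for $\omega\le\frac1{16}$, $4(\omega-\frac1{16})^2$ for $\frac1{16}\le\omega\le\frac3{16}$, and $\omega-\frac18$ for $\omega\ge\frac3{16}$.
This function is convex, $1$-Lipschitz, and $8$-smooth, and $(\omega-\frac18)_+\le h(\omega)\le\omega_+$.
Let $\Delta$ be the probability simplex on $\{0,\ldots,Q\}$, and define
\begin{gather*}
  q_0:=0,\qquad q_i:=t-\frac12-\frac{i}{8Q}-\frac A2\langle e_i,v_*\rangle\quad(1\le i\le Q),\qquad
  \mu:=\Bigl(\frac38-t+h\Bigl(\frac{u_*}{\sigma_3}\Bigr)\Bigr)_+,\\
  \chi:=\max_{\lambda\in\Delta}\Bigl\{\sum_{i=0}^Q\lambda_iq_i+\frac\mu2\bigl(1-\|\lambda\|^2\bigr)\Bigr\},\qquad
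  \psi:=E_{L/2}(\gamma\chi),\qquad f:=\famp+\psi.
\end{gather*}
The function $\chi$ is convex because $\mu$ is convex and $\|\lambda\|\le1$.
Hence $f$ is convex and $L$-smooth.

Where $\mu=0$, $\chi$ is a maximum of shifted coordinates, as in \citet{NY83}, and smoothing it by an envelope follows \citet{GN15}.
Where $\mu>0$, it is the smoothed maximum of \citet{Nesterov05}.
We let the smoothing parameter depend on the point, so that the barrier is smooth near $\Ccal$ and sharp where an LMO-based method must cross it.
The next two propositions are proved in Appendices~\ref{app:barrier} and~\ref{app:hide}.

\begin{proposition}\label{prop:barrier}
The function $\psi$ has the following properties.
\begin{itemize}
  \item[(a)] $\psi$ and $\nabla\psi$ vanish within distance $1/(16A)$ of $\Ccal$.
  \item[(b)] If $66\gamma A^2\le1$, then $\psi$ is $\frac12$-smooth within distance $\sigma_3/64$ of $\Ccal$.
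  \item[(c)] $\psi\ge\gamma(t-\frac34)$ at every point with $|\langle e_Q,v_*\rangle|\le1/(8A)$.
\end{itemize}
\end{proposition}

We now describe what the FOO reveals.
Let $\bar\phi:=\sum_{j<J}G_j(a-\alpha_j)_+$.
Let $\chi^{[i]}$ be defined like $\chi$, but with $\lambda$ supported on $\{0,\ldots,i\}$ and with $(\frac38-t)_+$ in place of $\mu$.
The function
\begin{align*}
  f^{[i]}:=\flin+E_{1/2}\bar\phi+E_{L/2}(\gamma\chi^{[i]})
\end{align*}
depends on the hidden data only through $e_1,\ldots,e_i$.

\begin{proposition}\label{prop:hide}
Let $\zeta:=\min\{G_0/10,\,1/(80AQ)\}$ and $1\le i\le(\sigma_3/128)^2Q$.
Suppose that a point $x$ satisfies
\begin{align}
  |u_j(x)|\le\zeta\|x\|\quad(0\le j\le J),\qquad |\langle e_l,v_*(x)\rangle|\le\zeta\|x\|\quad(i\le l\le Q). \label{eq:blind}
\end{align}
Then $f$ and $f^{[i]}$ have the same value and gradient at $x$.
\end{proposition}

Drawing the hidden data at random, as in \citet{WS16}, gives our main result.
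Its proof is in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
There are constants $c,C>0$ with the following property.
Let $\kappa_\ell\ge C$ and $r\le cD$, and let $H$ be as in~\eqref{def:H}.
For every $(N,T)$-method with
\begin{align*}
  N\le cH\quad\text{and}\quad T\le\exp\bigl(c\sqrt{\kappa_\ell}\bigr),
\end{align*}
there is an instance in $\F(\ell,L,D,r)$, with an exact LMO, on which the method succeeds with probability at most $1/4$.
The dimension of the instance is polynomial in $T$ and $\kappa_L$.
\end{theorem}

\begin{remark}[The two regimes]
For $r=cD$, we have $H=\Theta(\min\{\sqrt{LD^2/\epsilon},\,\ell D^2/\epsilon\})$.
The first term is the accelerated rate with the global constant.
The second is the nonaccelerated rate with the local constant.
When $L\ge\ell\kappa_\ell$, the number of gradients is thus of the order of the square of the number that AC-FGM needs.
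\end{remark}

Theorem~\ref{thm:lower} is consistent with~\eqref{eq:rate}.
Together, they force AdCGS to meet curvature that AC-FGM never sees, as we prove in Appendix~\ref{app:adcgs}.

\begin{corollary}\label{cor:adcgs}
Fix $0<\ell\le L$, $D>0$, and $\theta>0$.
Run AdCGS with $\eta_1=\frac1{4(1-\beta)\ell}$ and $\delta_k=\frac{\ell D^2}{k^{1+\theta}(k+1)}$.
For every sufficiently small $\epsilon$, there are an instance in $\F(\ell,L,D,cD)$ and an index $k=\Theta(\sqrt{LD^2/\epsilon})$ at which AdCGS has $f(x_k)-f^*>\epsilon$ and $\hat L_k\ge c_\theta L$.
Here $c_\theta>0$ depends only on $\beta$ and $\theta$.
On the same instance, AC-FGM has $\hat L_k=\ell$ for all $k$.
\end{corollary}

\section{Matching Upper Bounds}
In this section, we show that neither budget in Theorem~\ref{thm:lower} can be substantially enlarged.
We assume that $\kappa_\ell\ge1$.

\paragraph{Polynomially many LMO calls:}
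CGS attains the first term of $H$, and Algorithm~\ref{alg:short} attains the second.
Apart from $L$-smoothness, the algorithm uses only that $f$ is $\ell$-smooth near one optimal solution.
Its analysis is a constrained and localized variant of the telescoping argument of \citet[Theorem~2.1]{GTD22}.
The proof is in Appendix~\ref{app:poly}.

\begin{algorithm}[t]
\caption{Sliding with a penalty on long steps}\label{alg:short}
\begin{algorithmic}[1]
  \State \textbf{Input:} $\tilde x_0=x_0\in P$; $\ell,L,D,r,\epsilon$.
  \State Set $\rho=\min\{r/2,\sqrt{\epsilon/\ell}/6\}$ and $N=2\lceil3D^2/\rho^2\rceil$.
  \For{$k=0,\ldots,N-1$}
    \State Use CG to find $\tilde x_{k+1}\in P$ with FW gap at most $\epsilon/16$ for
    \[ x\mapsto\langle\nabla f(\tilde x_k),x\rangle+\frac{\epsilon}{2\rho^2}\|x-\tilde x_k\|^2+2L\bigl(\|x-\tilde x_k\|-\rho\bigr)_+^2. \]
  \EndFor
  \State \textbf{Output:} the point among $\tilde x_0,\ldots,\tilde x_{N-1}$ with the smallest objective value.
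\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:poly}
Algorithm~\ref{alg:short} succeeds on $\F(\ell,L,D,r)$ with $N=O(\kappa_\ell+D^2/r^2)$ FOO calls and $O(N(N+\kappa_L))$ LMO calls.
Consequently, a deterministic method succeeds on this class with $O(H)$ FOO calls and $O(\kappa_L^{3/2})$ LMO calls.
\end{theorem}

\paragraph{Exponentially many LMO calls:}
With exponentially small tolerances, sliding does track the projected trajectory.
The proof is in Appendix~\ref{app:exp}.

\begin{theorem}\label{thm:exp}
A deterministic method succeeds on $\F(\ell,L,D,r)$ with $O(\sqrt{\kappa_\ell})$ FOO calls and $\exp(O(\sqrt{\kappa_\ell}))(\kappa_L+D^2/r^2)$ LMO calls.
\end{theorem}

Let $N^*(T)$ be the least $N$ for which some $(N,T)$-method succeeds with probability at least $1/2$ on every instance of the class and every exact LMO.
The class contains all globally $\ell$-smooth convex problems over a ball of diameter $D$.
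These require $\Omega(\sqrt{\kappa_\ell})$ FOO calls in high dimension, even with projections and randomization~\citep{NY83,WS16}.
For $\kappa_\ell\ge C$ and $r\le cD$, Theorems~\ref{thm:lower}, \ref{thm:poly}, and~\ref{thm:exp} therefore give
\begin{align*}
  N^*(T)=
  \begin{cases}
    \Theta\bigl(\min\{\sqrt{\kappa_L},\ \kappa_\ell+D^2/r^2\}\bigr), & \text{if } C\kappa_L^{3/2}\le T\le e^{c\sqrt{\kappa_\ell}},\\[2pt]
    \Theta\bigl(\sqrt{\kappa_\ell}\bigr), & \text{if } T\ge e^{C\sqrt{\kappa_\ell}}(\kappa_L+D^2/r^2).
  \end{cases}
\end{align*}

\section{Conclusion}
We determined the cost of inheriting the local curvature constant of AC-FGM without projections.
Below an exponential LMO budget, a method can guarantee acceleration with the global constant, or the local constant without acceleration, and nothing better.
This holds even when the curvature is small on a wide convex neighborhood of the projected trajectory.
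Bounds in terms of $\hat L_k$ should therefore be read as statements about a method's own iterates.

\paragraph{Limitations and future work:}
Our results are worst-case and high-dimensional, and the constant $c$ in the proof is very small.
We report no experiments and make no claim about typical instances.
The reference method uses $\tau_k=k/2$, which is the variant $\alpha=1$ of \citet{LiLan25} and \citet{Takahashi26}.
We have not treated the variants with $\alpha<1$, whose averaging weights depend on the estimates.
Other open directions are the sharp constant in the exponent and the locally strongly convex case.

\appendix
\section{Proofs of Theoretical Results}

\subsection{Auxiliary Lemmas}
The first lemma collects standard facts on the envelope.
Recall that the proximal point $p$ is a nonexpansive function of $x$ and that $\nabla E_\Lambda\varphi(x)=\Lambda(x-p)$.

\begin{lemma}\label{lem:env}
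Let $\varphi$ be convex and $\Lambda$-Lipschitz, and let $p$ be the proximal point of $x$ for $E_\Lambda\varphi$.
\begin{itemize}
  \item[(a)] There are $\nu\ge0$ and $\xi\in\partial\varphi(p)$ with $(1+\nu)p=x-\xi/\Lambda$ and $\|x\|\le5(1+\nu)$. If $\|x\|<3$, then $\|p\|<4$, $\nu=0$, and $\nabla E_\Lambda\varphi(x)=\xi$.
  \item[(b)] If $\varphi'\ge\varphi$ is convex and $\varphi'(p)=\varphi(p)$, then $E_\Lambda\varphi'$ and $E_\Lambda\varphi$ have the same value and gradient at $x$.
\end{itemize}
\end{lemma}
\begin{proof}
The identity in (a) is the optimality condition, in which $\nu>0$ requires $\|p\|=4$.
The other claims in (a) follow from $\|p\|\le4$ and $\|\xi/\Lambda\|\le1$.
In (b), $p$ also solves the problem defining $E_\Lambda\varphi'(x)$, with the same value.
\end{proof}

The second lemma concerns the scheme~\eqref{eq:scheme} in one dimension.
The \emph{scalar system} with radius $R$ and \emph{forces} $F_0,F_1,\ldots$ starts at $x_0=y_0=0$ and sets $z_k=\Pi_{[-R,R]}(y_{k-1}+\eta_kF_{k-1})$.
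It updates $y_k$ and $x_k$ as in~\eqref{eq:scheme}, and it uses the stepsizes~\eqref{eq:steps} with $\ell=1$.
Note that $\frac14\le\eta_k\le\frac k3$ for all $k\ge1$.

\begin{lemma}\label{lem:scalar}
The scalar system has the following properties.
\begin{itemize}
  \item[(a)] If $F_k\le F_k'$ for all $k$, then each of $x_k'-x_k$, $y_k'-y_k$, and $z_k'-z_k$ lies in $[0,\sum_{i=1}^k\eta_i(F'_{i-1}-F_{i-1})]$. If also $F'_k-F_k\le G$ for all $k$, then this sum is at most $Gk^2/3$.
  \item[(b)] Let all forces be nonnegative, let $\bar k\ge2$, and let $0\le I\le\min\{R,\sum_{i=2}^{\bar k}\eta_iF_{i-1}\}$. Then $x_k\ge\bigl(1-\frac{\bar k}{k+1}\bigr)\beta I$ for all $k\ge\bar k$.
  \item[(c)] Let $R=1$ and $F_k\equiv\gamma_a$, with $K$ sufficiently large. Then $z_k-x_{k-1}\ge\frac1{15}$ for $K\le k\le2K$, and $x_k\le x_{K-1}$ for $k<K$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) This follows by induction, since the projection is nondecreasing and $1$-Lipschitz and the other updates are convex combinations.

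(b) By (a), we may decrease the forces, keeping them nonnegative, so that $F_0=0$, $F_k=0$ for $k\ge\bar k$, and $\sum_{i=2}^{\bar k}\eta_iF_{i-1}=I$.
The projection is then never active, and $z_k\ge y_k=\beta\sum_{i\le k}\eta_iF_{i-1}$.
Hence $z_k\ge\beta I$ for $k\ge\bar k$.
Since $x_{\bar k-1}\ge0$,
\begin{align*}
  x_k\ge\Bigl(1-\prod_{i=\bar k}^k\frac{i}{i+2}\Bigr)\beta I
  =\Bigl(1-\frac{\bar k(\bar k+1)}{(k+1)(k+2)}\Bigr)\beta I
  \ge\Bigl(1-\frac{\bar k}{k+1}\Bigr)\beta I.
\end{align*}

(c) First take unit forces and no projection.
Then $y_k=\beta k(k+1)/24$ for $k\ge2$, so $z_k\sim\beta k^2/24$.
Summing $(k+1)(k+2)x_k-k(k+1)x_{k-1}=2(k+1)z_k$ over $k\ge2$ gives $x_k\sim\beta k^2/48$.
Thus $z_k-x_{k-1}\sim\beta k^2/48$, and $x_k$ is eventually increasing and unbounded.
This proves the second claim for the unprojected system.
Now multiply by $\gamma_a=4/(\beta K^2)$.
As $K\to\infty$, we have $\max_{k\le2K}z_k\to2/3$, so the projection is inactive up to time $2K$.
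Moreover, $\min_{K\le k\le2K}(z_k-x_{k-1})\to1/12$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:amp}}\label{app:amp}
\begin{proof}
For $0\le j\le J$, let $f^{(j)}:=\flin+E_{1/2}(\sum_{i<j}\phi_i)$, and call the AC-FGM run on $f^{(j)}$ \emph{run $j$}.
All these functions are $\frac12$-smooth, so all runs use the stepsizes~\eqref{eq:steps}.

\emph{Forces.}
The force on a coordinate at time $k$ is the corresponding component of the negative gradient at $x_k$.
Every sum of stages is $\frac12$-Lipschitz, because $\sum_{j<J}G_j\le\sigma_1/K$ and $G_*\le\sigma_2$.
By Lemma~\ref{lem:env}(a), at a point $x\in P$ with proximal point $p$, the stages contribute as follows.
\begin{itemize}
  \item Stage $i$ exerts a force in $[-G_i,0]$ on $a$, a force $-\lambda G_i$ on $u_i$, and a force $\lambda G_i$ on $u_{i+1}$, for some $\lambda\in[0,1]$. We have $\lambda=1$ if $a(p)>\alpha_i$ and $u_i(p)-u_{i+1}(p)>G_i$.
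  \item The stage $\phi_*$ exerts $-\lambda G_*$ on $u_J$ and $\lambda G_*$ on $u_*$, for some $\lambda\in[0,1]$. We have $\lambda=1$ if $u_J(p)-u_*(p)>\sigma_2$.
\end{itemize}
The displacement $p-x$ is twice the total force exerted by the stages.
Since $P$ is a product, the blocks $v_1,\ldots,v_J,v_*$ of the iterates remain multiples of $w_1,\ldots,w_J,w_*$.
Hence each of $a,t,u_1,\ldots,u_J,u_*$ follows a scalar system.

\emph{Induction.}
For $j=0,\ldots,J-1$ in turn, define $\alpha_j:=a(x_{k_j})-\frac1{50K}$, where $x_{k_j}$ is taken from run $j$.
Any two choices of the hidden data are related by orthogonal maps of the blocks that fix $a,t,s$, so $\alpha_j$ does not depend on the hidden data.
We prove two claims by induction on $j$.
\begin{itemize}
  \item[(i)] In run $j$, $\phi_j$ vanishes at the proximal point of $x_k$ for every $k<k_j$.
  \item[(ii)] In run $j+1$, the force on $u_{j+1}$ at time $k_j$ equals $G_j$.
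\end{itemize}
By Lemma~\ref{lem:env}(b), claim (i) implies that runs $j$ and $j+1$ have the same gradients before time $k_j$ and the same iterates up to time $k_j$.
Assume both claims for all indices below $j$, and consider run $j$.
In this run, stage $i$ exerts no force before time $k_i$.
Note that $k_j\le2K$, so $\eta_k\le K/6$ for $3\le k\le k_j$.

\emph{The clock.}
The force on $a$ equals $\gamma_a$ before time $K$.
It lies in $[\gamma_a-2G_i,\gamma_a]$ for $k_i\le k<k_{i+1}$ and $i<j$.
We compare with the constant force $\gamma_a$ using Lemma~\ref{lem:scalar}(a).
Up to time $k_j$, $a(x_k)$ is no larger than in that system, and $a(z_k)$ is smaller by at most
\begin{align*}
  \frac K6\,m\sum_{i<j}2G_i\le\frac{m\sigma_1}3\le\frac1{60}.
\end{align*}
By Lemma~\ref{lem:scalar}(c), for $K\le k\le k_j$,
\begin{align*}
  a(x_k)-a(x_{k-1})=\frac{2\,(a(z_k)-a(x_{k-1}))}{k+2}\ge\frac1{20(K+1)}\ge\frac1{25K}.
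\end{align*}
Together with the second claim of Lemma~\ref{lem:scalar}(c), this gives
\begin{align}
  a(x_k)\le\alpha_j-\frac1{50K}\quad\text{for all }k<k_j. \label{eq:clock}
\end{align}

\emph{The signal.}
We next show that, in run $j$,
\begin{align}
  u_j(x_k)\le\frac1{50K}\quad\text{for all }k\le k_j,\qquad\text{and}\qquad u_j(x_{k_j})\ge6G_j. \label{eq:signal}
\end{align}
Let $j=0$, so that the gradient is that of $\flin$.
Put $\bar b:=(1,\frac1M\sum_ib_i)$.
For $\lambda\in[0,1]$ and $\eta\ge\frac14$, the projection of $\lambda\bar b+(8\eta,0)$ onto $S$ is $\bar b$.
Indeed, the residual $(\lambda-1)\bar b+(8\eta,0)$ is orthogonal to every $(1,b_i)-\bar b$, and its inner product with $0-\bar b$ is $(1-\lambda)(1+1/M)-8\eta\le0$.
By induction, the $S$-block of $z_k$ and $x_k$ equals $\bar b$ for all $k\ge1$.
Thus $u_0(x_k)=1/M\in[6G_0,12G_0]$ for $k\ge1$, which gives~\eqref{eq:signal}.

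Let $j\ge1$.
The force on $u_j$ lies in $[0,G_{j-1}]$.
It vanishes before time $k_{j-1}$ and equals $G_{j-1}$ at that time.
Hence $u_j(x_k)=0$ for $k\le k_{j-1}$, and $u_j(z_k)\le mKG_{j-1}/6$ for $k\le k_j$.
Each of the $m$ steps after time $k_{j-1}$ increases $u_j(x_k)$ by at most $2/K$ times this bound.
So $u_j(x_k)\le m^2G_{j-1}/3\le\frac1{50K}$ for $k\le k_j$.
For the lower bound, apply Lemma~\ref{lem:scalar}(b) with $\bar k=k_{j-1}+1\ge m$ and $I=\bar kG_{j-1}/12\le2^{j-J}$:
\begin{align*}
  u_j(x_{k_j})\ge\frac{m}{\bar k+m}\cdot\frac{\beta\bar kG_{j-1}}{12}\ge\frac{\beta m}{24}G_{j-1}\ge12G_{j-1}=6G_j.
\end{align*}

\emph{Proof of (i) and (ii).}
Let $k<k_j$, and let $p$ be the proximal point of $x_k$ in run $j$.
Then $a(p)\le a(x_k)$, $u_j(p)\le u_j(x_k)+G_j$, and $u_{j+1}(p)=0$.
By~\eqref{eq:clock} and~\eqref{eq:signal}, $\phi_j(p)=0$, which is (i).
Now let $p$ be the proximal point of $x_{k_j}$ in run $j+1$.
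Since $u_{j+1}(x_{k_j})=0$,
\begin{align*}
  a(p)\ge a(x_{k_j})-4G_j>\alpha_j
  \quad\text{and}\quad
  u_j(p)-u_{j+1}(p)\ge6G_j-4G_j>G_j.
\end{align*}
This proves (ii) and completes the induction.

\emph{The last stage.}
In run $J$, for $k\le k_{J-1}$, the proximal point has $u_*=0$ and $u_J\le2G_{J-1}=\sigma_1/K\le\sigma_2$.
So $\phi_*$ vanishes there, and the run on $\famp$ has the same gradients as run $J$ up to and including time $k_{J-1}$.
From now on we consider the run on $\famp$.
The force on $u_J$ is always at least $-G_*$, and it equals $\sigma_1/(2K)$ at time $k_{J-1}\in[K,2K)$.
Apply Lemma~\ref{lem:scalar}(b) to this single push, with $\bar k=2K$ and $I=\sigma_1/24$.
Then lower all forces by $G_*$ using Lemma~\ref{lem:scalar}(a).
For $4K\le k\le5K$, we obtain
\begin{align*}
  u_J(x_k)\ge\frac{\beta\sigma_1}{48}-\frac{G_*k^2}3\ge3\sigma_2,
  \qquad\text{while}\qquad
  u_*(x_k)\le\frac{G_*k^2}3\le\sigma_2.
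\end{align*}
At these times the proximal point has $u_J-u_*\ge2\sigma_2-4G_*>\sigma_2$, so the force on $u_*$ equals $G_*$.
That force is nonnegative at all times, so $u_*(x_k)\ge0$ for all $k$.
Lemma~\ref{lem:scalar}(b) with $\bar k=5K$ and $I=K\cdot\frac K3G_*=\sigma_2/27$ gives $u_*(x_k)\ge\sigma_3$ for all $k\ge10K$.
Finally, $t(x_k)\le\gamma k^2/3\le\frac1{16}$ for $k\le10K$, and $t(x_k)\le1$ for all $k$.
Hence $x_k\in\Ccal$ for all $k$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:barrier}}\label{app:barrier}
We first record two facts, which hold for $\chi^{[i]}$ as well as for $\chi$.
The map $q=(q_0,\ldots,q_Q)$ and the function $\mu$ are $A$-Lipschitz, so $\chi$ is $2A$-Lipschitz.
By~\eqref{eq:params}, Lemma~\ref{lem:env} applies to $\gamma\chi$ with $\Lambda=L/2$, and
\begin{align}
  \|\xi/\Lambda\|\le\frac{4\gamma A}{L}\le\frac1{16AQ}. \label{eq:shift}
\end{align}
Next, moving the whole weight $\lambda_l$ to an index $j\ne l$ changes the maximand in $\chi$ by $\lambda_l(q_j-q_l-\mu\lambda_j)$.
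Therefore, at any given point,
\begin{align}
  \text{if } q_l+\mu\le q_j, \text{ then the weight of $l$ can be moved to $j$ without loss.} \label{eq:dominate}
\end{align}

\begin{proof}[Proof of Proposition~\ref{prop:barrier}]
Let $W:=\{t-u_*/\sigma_3\le\frac18\}\supset\Ccal$.
On $W$, we have $\mu=\frac38-t+h(u_*/\sigma_3)\ge\frac18$.

(a) On $\Ccal$, we have $\frac A2\langle e_i,v_*\rangle=u_*/\sigma_3\ge h(u_*/\sigma_3)$.
Hence $q_i+\mu\le-\frac18$ there for all $i\ge1$.
Since $q_i+\mu$ is $2A$-Lipschitz, $q_i+\mu\le0=q_0$ within distance $1/(16A)$ of $\Ccal$.
By~\eqref{eq:dominate}, $\chi=0$ at such points.
They have norm less than $4$, and $\chi\ge0$ everywhere.
So each of them is its own proximal point, and $\psi$ and $\nabla\psi$ vanish there.

(b) On $W$, the maximizer $\lambda$ is unique, and Danskin's theorem gives
\begin{align*}
  \nabla\chi=\sum_i\lambda_i\nabla q_i+\tfrac12(1-\|\lambda\|^2)\nabla\mu.
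\end{align*}
Take $p,p'\in W$, and mark the quantities at $p'$ with primes.
Adding the optimality conditions for $\lambda$ and $\lambda'$ yields
\begin{align*}
  \mu\|\lambda-\lambda'\|^2\le\langle q-q'-(\mu-\mu')\lambda',\,\lambda-\lambda'\rangle,
\end{align*}
so $\|\lambda-\lambda'\|\le16A\|p-p'\|$.
On $W$, the gradient $\nabla\mu$ has norm at most $A$ and Lipschitz constant $8/\sigma_3^2\le2A^2$.
Therefore
\begin{align*}
  \|\nabla\chi(p)-\nabla\chi(p')\|\le2A\|\lambda-\lambda'\|+A^2\|p-p'\|\le33A^2\|p-p'\|.
\end{align*}
Now let $\dist(x,\Ccal)\le\sigma_3/64$, so that $\|x\|<3$.
By Lemma~\ref{lem:env}(a) and~\eqref{eq:shift}, its proximal point satisfies $\|p-x\|\le1/(16AQ)\le\sigma_3/64$.
The function $t-u_*/\sigma_3$ is $(2/\sigma_3)$-Lipschitz, so $p\in W$ and $\nabla\psi(x)=\gamma\nabla\chi(p)$.
Since $x\mapsto p$ is nonexpansive, $\nabla\psi$ has Lipschitz constant $33\gamma A^2\le\frac12$ on this neighborhood.

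(c) We use $\chi\ge q_Q$ and drop the constraint $\|p\|\le4$.
By~\eqref{eq:params},
\begin{equation*}
  \psi\ge\gamma q_Q-\frac{\gamma^2A^2}{L}\ge\gamma\Bigl(t-\frac58-\frac1{16}-\frac1{128}\Bigr)\ge\gamma\Bigl(t-\frac34\Bigr).\qedhere
\end{equation*}
\end{proof}

\subsection{Proof of Proposition~\ref{prop:hide}}\label{app:hide}
\begin{proof}
We have $\bar\phi\le\phi$ and $\chi^{[i]}\le\chi$.
By Lemma~\ref{lem:env}(b), it suffices to prove equality at the respective proximal points.

Let $p$ be the proximal point of $x$ for either $E_{1/2}\bar\phi$ or $E_{L/2}(\gamma\chi^{[i]})$.
Neither $\bar\phi$ nor $\chi^{[i]}$ depends on any $u_j$, or on $\langle e_l,v_*\rangle$ for $l>i$.
Their subgradients thus have no component in these directions.
Lemma~\ref{lem:env}(a) and~\eqref{eq:blind} give
\begin{align*}
  |u_j(p)|\le5\zeta\le\frac{G_0}2\quad(0\le j\le J),\qquad
  |\langle e_l,v_*(p)\rangle|\le5\zeta\le\frac1{16AQ}\quad(l>i).
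\end{align*}
Applying the Cauchy--Schwarz inequality to the indices $l\le i$, and using $\|p\|\le4$, we get
\begin{align*}
  |u_*(p)|\le4\sqrt{i/Q}+5\zeta\sqrt Q\le\frac{\sigma_3}{32}+\frac{\sigma_3}{32}=\frac{\sigma_3}{16}.
\end{align*}

In the case of $\bar\phi$, these bounds give $u_j(p)-u_{j+1}(p)\le G_j$ for all $j<J$ and $u_J(p)-u_*(p)\le\sigma_2$.
Hence $\phi(p)=\bar\phi(p)$.

In the case of $\chi^{[i]}$, they give $h(u_*(p)/\sigma_3)=0$, so $\mu(p)=(\frac38-t(p))_+$.
By~\eqref{eq:blind} and~\eqref{eq:shift}, we also have $|\langle e_i,v_*(p)\rangle|\le5\zeta+\frac1{16AQ}\le\frac1{8AQ}$.
Let $l>i$.
If $\mu(p)=0$, then $q_i(p)-q_l(p)\ge\frac1{8Q}-\frac3{32Q}>0$.
If $\mu(p)>0$, then $q_l(p)+\mu(p)\le-\frac18+\frac1{32Q}<q_0$.
In both cases,~\eqref{eq:dominate} lets us move the weight of every index $l>i$ to an index in $\{0,i\}$.
Hence $\chi(p)=\chi^{[i]}(p)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
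\begin{proof}
Normalize $\ell=1$ and $D=5$, and assume without loss of generality that $T\ge1$.
Choose
\begin{align*}
  K:=\Bigl\lfloor\frac1{50\sqrt\epsilon}\Bigr\rfloor,\qquad
  J:=\max\{1,\lceil\log_2T\rceil\},\qquad
  Q:=\Bigl\lfloor\frac{\sigma_3^2}{1024}\min\bigl\{\sqrt L\,K,\ \max\{K^2,r^{-2}\}\bigr\}\Bigr\rfloor.
\end{align*}
For $C$ large, we have $K=\Theta(\sqrt{\kappa_\ell})$ and $Q=\Theta(H)$, where $H\ge\sqrt{\kappa_\ell}$.
Thus, for $C$ large and $c$ small,~\eqref{eq:params} holds, $r\le\sigma_3/64$, and $N+1\le(\sigma_3/128)^2Q$.
We also have $\gamma/4>\epsilon$ and $M\ge2^JK/(12\sigma_1)\ge8T$.

\emph{The instance belongs to the class.}
By Propositions~\ref{prop:amp} and~\ref{prop:barrier}(a), $f$ and $\famp$ have the same values and gradients along the AC-FGM run on $\famp$.
So the runs on $f$ and $\famp$ coincide, and $L_k\le\frac12$.
This gives (A1).
The convex hull of the iterates lies in $\Ccal$.
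By the choice of $Q$, either $r\le1/(16A)$ or $66\gamma A^2\le1$.
Proposition~\ref{prop:barrier}(a) or (b), respectively, then gives (A2).

\emph{Good points must correlate with $e_Q$.}
Applying~\eqref{eq:rate} to both objectives along the common run shows that $f^*=\min_P\famp$.
On $P$, the constraint $\|p\|\le4$ is inactive, so $E_{1/2}\phi$ does not depend on $t$ there.
Comparing $x\in P$ with the point obtained by setting $t=1$ gives $\famp(x)\ge f^*+\gamma(1-t(x))$.
With Proposition~\ref{prop:barrier}(c), we obtain
\begin{align}
  x\in P\ \text{ and }\ |\langle e_Q,v_*(x)\rangle|\le\frac1{8A}
  \quad\Longrightarrow\quad f(x)-f^*\ge\frac\gamma4>\epsilon. \label{eq:gap}
\end{align}

\emph{The random instance.}
Draw $(b_i)$, $(e_i)$, $\iota$, and $w_1,\ldots,w_J$ independently and uniformly.
The LMO treats the factors of $P$ separately.
On the intervals and balls it uses a fixed rule.
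On $S$ it returns the first minimizer in the list $0,(1,b_1),\ldots,(1,b_M)$.
Fix the random seed of the method.
We may assume that it respects its budgets on every sequence of answers and makes exactly $N$ FOO calls.
We count its output as FOO query number $N+1$.
Consider two auxiliary executions.
\begin{itemize}
  \item In execution I, the $i$-th FOO query is answered using $f^{[i]}$, and the LMO is the true one.
  \item Execution II is the same, except that $(1,b_\iota)$ is deleted from the list used by the LMO.
\end{itemize}
Execution I does not depend on $\iota$.
Its LMO therefore returns $(1,b_\iota)$ at some call with probability at most $T/M\le\frac18$.
If this does not happen, the two executions coincide.

Execution II is determined by $\iota$, $(b_i)_{i\ne\iota}$, and $(e_i)$.
Given these, each of $w_0,\ldots,w_J$ is uniform on the unit sphere of a subspace of dimension at least $d-M$.
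The $i$-th FOO query of execution II is determined by $\iota$, $(b_l)$, and $e_1,\ldots,e_{i-1}$.
Given these, each $e_l$ with $l\ge i$ is uniform on the unit sphere of a subspace of dimension at least $d-Q$.
If $w$ is uniform on the unit sphere of a $d'$-dimensional subspace and $v$ is fixed, Chebyshev's inequality gives $\Pr[|\langle w,v\rangle|>\zeta\|v\|]\le1/(\zeta^2d')$.
Take
\begin{align*}
  d:=M+Q+\bigl\lceil8(N+1)(J+1+Q)/\zeta^2\bigr\rceil,
\end{align*}
which is polynomial in $T$ and $\kappa_L$.
By the union bound, with probability at least $\frac78$, the $i$-th FOO query of execution II satisfies~\eqref{eq:blind} for every $i\le N+1$.

With probability at least $\frac34$, this event occurs and the two executions coincide.
By Proposition~\ref{prop:hide} and induction on the calls, they then coincide with the true execution on $(f,P)$.
If the output $\hat x$ lies in $P$, then $|\langle e_Q,v_*(\hat x)\rangle|\le3\zeta\le1/(8A)$, and the method fails by~\eqref{eq:gap}.
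Averaging over the seed shows that some choice of the hidden data gives success probability at most $\frac14$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:adcgs}}\label{app:adcgs}
\begin{proof}
For small $\epsilon$, we have $H=\sqrt{\kappa_L}$.
Let $k:=\lfloor c\sqrt{\kappa_L}\rfloor$, with $c$ from Theorem~\ref{thm:lower}.
AdCGS computes $x_k$ with $k$ FOO calls.
Since $\hat L_i\le L$,~\eqref{eq:rate} and the choice of $\eta_1$ give $\eta_i\ge i/(12L)$ for all $i$.
By~\eqref{eq:cg}, the number of LMO calls is $O((L/\ell)k^{2+\theta})$.
This is at most $\exp(c\sqrt{\kappa_\ell})$ for small $\epsilon$.
The method is deterministic and $x_k\in P$, so Theorem~\ref{thm:lower} gives an instance with $f(x_k)-f^*>\epsilon$.

The stepsize rule gives $\eta_i\le i\eta_2/2\le i/(8\ell)$ for $i\ge2$.
Hence $\Scal_k\le\frac{D^2}4\sum_{i\ge1}i^{-1-\theta}\le\frac{D^2}4(1+\frac1\theta)$.
Substituting into~\eqref{eq:rate} yields
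\begin{equation*}
  \hat L_k\ge\frac{\epsilon k^2}{24D^2}\Bigl(\frac1\beta+\frac14+\frac1{4\theta}\Bigr)^{-1}\ge c_\theta L.\qedhere
\end{equation*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:poly}}\label{app:poly}
\begin{proof}
Let $x^*$ be a cluster point of the AC-FGM iterates.
It is optimal, and $f$ is $\ell$-smooth on the ball of radius $r$ around it.
Define
\begin{align*}
  d_k:=\tilde x_{k+1}-\tilde x_k,\quad
  R_k:=\tfrac12\|\tilde x_k-x^*\|^2,\quad
  B_k:=D_f(\tilde x_k,x^*),\quad
  \Gamma_k:=\langle\nabla f(x^*),\tilde x_k-x^*\rangle.
\end{align*}
Then $B_k,\Gamma_k\ge0$ and $B_k+\Gamma_k=f(\tilde x_k)-f^*$.
The gradient of the subproblem at $\tilde x_{k+1}$ is $\nabla f(\tilde x_k)+\lambda_kd_k$, where $\lambda_k:=\epsilon/\rho^2+4L(1-\rho/\|d_k\|)_+$.
The stopping rule therefore gives
\begin{align*}
  \langle\nabla f(\tilde x_k),\tilde x_{k+1}-x^*\rangle+\lambda_k\bigl(R_{k+1}-R_k+\tfrac12\|d_k\|^2\bigr)\le\frac\epsilon{16}.
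\end{align*}
Convexity, applied to the points $\tilde x_k$ and $x^*-d_k$, gives
\begin{align*}
  \langle\nabla f(\tilde x_k),\tilde x_{k+1}-x^*\rangle\ge f(\tilde x_k)-f(x^*-d_k)=B_k+\Gamma_{k+1}-D_f(x^*-d_k,x^*).
\end{align*}
Combining the two inequalities, we obtain
\begin{align}
  R_k-R_{k+1}\ge\frac12\|d_k\|^2+\frac1{\lambda_k}\Bigl(B_k+\Gamma_{k+1}-D_f(x^*-d_k,x^*)-\frac\epsilon{16}\Bigr). \label{eq:onestep}
\end{align}
If $\|d_k\|\le2\rho$, then $D_f(x^*-d_k,x^*)\le2\ell\rho^2\le\epsilon/16$.
If $\|d_k\|>2\rho$, then $\lambda_k\ge2L$, so $D_f(x^*-d_k,x^*)/\lambda_k\le\|d_k\|^2/4$.
Moreover, $\lambda_k\ge\epsilon/\rho^2$, with equality when $\|d_k\|\le\rho$.
Hence~\eqref{eq:onestep} implies
\begin{align*}
  R_k-R_{k+1}\ge
  \begin{cases}
    \rho^2\bigl((B_k+\Gamma_{k+1})/\epsilon-\frac18\bigr), & \text{if }\|d_k\|\le\rho,\\
    \frac38\rho^2, & \text{if }\|d_k\|>\rho.
  \end{cases}
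\end{align*}
Suppose that $1\le k<N$ and $f(\tilde x_k)-f^*>\epsilon$.
We claim that $R_{k-1}-R_{k+1}\ge\rho^2/4$.
If both steps have length at most $\rho$, this follows from $B_k+\Gamma_k>\epsilon$.
Otherwise, one step contributes at least $\frac38\rho^2$ and the other at least $-\frac18\rho^2$.
So if none of $\tilde x_1,\tilde x_3,\ldots,\tilde x_{N-1}$ were $\epsilon$-optimal, we would have $\frac34D^2\le\frac N2\cdot\frac{\rho^2}4\le R_0\le\frac12D^2$, a contradiction.

Each subproblem is convex and $(\epsilon/\rho^2+4L)$-smooth.
By~\eqref{eq:cg}, it takes $O(D^2/\rho^2+\kappa_L)=O(N+\kappa_L)$ LMO calls.
For the last claim, use Algorithm~\ref{alg:short} if $\kappa_\ell+D^2/r^2\le\sqrt{\kappa_L}$.
Otherwise use CGS, which needs $O(\sqrt{\kappa_L})$ FOO calls and $O(\kappa_L)$ LMO calls~\citep{LanZhou16}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exp}}\label{app:exp}
\begin{proof}
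Let $K:=\lceil\sqrt{72\kappa_\ell/\beta}\rceil$ and $\rho:=\min\{r,\sqrt{\epsilon/(2L)}\}$.
By~\eqref{eq:rate}, the AC-FGM iterate satisfies $f(x_K)-f^*\le\epsilon/3$.
Run the AdCGS recursion for $K$ iterations with the fixed stepsizes~\eqref{eq:steps} and $\delta_k=9^{-K}\rho^2/\eta_k$.
Denote its iterates by $\tilde x_k,\tilde y_k,\tilde z_k$.
The subproblem is $(1/\eta_k)$-strongly convex, so $\tilde z_k$ is within $\sqrt{\eta_k\delta_k}=3^{-K}\rho$ of its exact minimizer.

Let $V_k:=\max\{\|\tilde y_k-y_k\|,\,(1+\tau_k)\|\tilde x_k-x_k\|\}$, with $\tau_0:=0$, so that $V_0=0$.
We show by induction that $V_k\le\frac12(3^k-1)3^{-K}\rho$ for $k\le K$.
The bound at $k-1$ implies $\tilde x_{k-1}\in U_r$.
By (A2), the nonexpansiveness of $\Pi_P$, and $\ell\eta_k\le1+\tau_{k-1}$, we get $\|\tilde z_k-z_k\|\le2V_{k-1}+3^{-K}\rho$.
Since $\tau_k\le1+\tau_{k-1}$, it follows that $V_k\le3V_{k-1}+3^{-K}\rho$.
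This completes the induction and gives $\|\tilde x_K-x_K\|\le\rho$.

Finally, use CG to find $\hat x\in P$ with FW gap at most $\epsilon/3$ for the upper model
\begin{align*}
  \varphi(x):=f(\tilde x_K)+\langle\nabla f(\tilde x_K),x-\tilde x_K\rangle+\frac L2\|x-\tilde x_K\|^2.
\end{align*}
By smoothness and convexity,
\begin{align*}
  f(\hat x)\le\varphi(\hat x)\le\varphi(x_K)+\frac\epsilon3\le f(x_K)+\frac{L\rho^2}2+\frac\epsilon3\le f^*+\epsilon.
\end{align*}
The method makes $K+1$ FOO calls.
By~\eqref{eq:cg}, it makes $O(K9^K(\kappa_L+D^2/r^2))$ LMO calls.
\end{proof}

\end{document}
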